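\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\ds{\displaystyle}
\def\qed{\hfill \ensuremath{\Box}}
\def\Sl{\underline{S}_{l}}
\def\D{\mathcal{D}}
\def\T{\mathcal{T}}
\def\I{\mathcal{I}}
\def\e{\mathbf{e}}

\begin{document}

\title{Minimal-time bioremediation of water resources\\ with any number of compartments in series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We solve the minimal-time bioremediation problem of Gajardo, Ram\'{\i}rez, Rapaport and Harmand, posed for two compartments in series, for any number of compartments of arbitrary volumes. As in their work, the bioreactor is at quasi-steady state, the initial concentrations are ordered along the chain, and the returned water is never more polluted than the compartment that receives it. Backflows proportional to the pumping rate are allowed among the other compartments. Concavity of the smooth growth function $\mu$ is replaced by $(1/\mu)''>0$, with a threshold outside the inhibition range.
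We prove that each initial condition has exactly one extremal, so that the Maximum Principle is sufficient, and that the optimal feedback is continuous. The optimal flow rate has at most four phases: constant, decreasing, increasing, constant. All four can occur. For a non-constant optimal control, the volume pumped in the last two phases obeys a sharp bound that depends only on the hydraulics. We also give explicitly the set of states from which a constant control is optimal, which corrects the earlier formula for two compartments.
\end{abstract}

\noindent{\bf Keywords.} Water treatment, chemostat, minimum-time control, optimal synthesis, total positivity.

\section{Introduction}

A polluted lake can be treated without being drained or seeded with bacteria, by circulating its water through a small bioreactor placed beside it. The operator then has to choose the flow rate. Slow pumping returns little water of high quality, and fast pumping returns much water of poor quality.

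Gajardo, Ram\'{\i}rez, Rapaport and Harmand \cite{GRRH} formulated this choice as a minimal-time problem. For a perfectly mixed resource, they showed that the optimal flow rate decreases with time. Their main results concern two compartments in series and a concave increasing growth function. They state that the optimal flow rate ends with a constant phase, which it approaches from below, that the optimal trajectory is unique, and that the constant phase takes place on an explicit set $\I$. These are Propositions 4, 5 and 6 of the arXiv version of \cite{GRRH}, which is the version we refer to throughout.

Later works treated other configurations with two zones: an active zone and a dead zone \cite{deadzone}, two patches with one pump each \cite{RRR}, and a recirculation flow used as a second control \cite{RR}. Finer descriptions of the resource have been approached through numerical simulation and reduced models \cite{BRR}; see \cite{survey} for a survey. We know of no optimal synthesis for more than two compartments in series. The uniqueness argument of \cite{GRRH} rests on the non-crossing of curves in the state plane, and is specific to dimension two.

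We keep the framework of \cite{GRRH}. A chemostat of volume $V_r$, followed by a settler, is fed with flow rate $Q$. It is small compared with the resource and is taken at quasi-steady state, so that its output concentration $S_r$ satisfies $Q=V_r\mu(S_r)$, where $\mu$ is the growth function \cite{SW95}. The resource consists of $n\geq 2$ compartments, of volumes $V_i$ and pollutant concentrations $S_i$. Water is pumped from compartment $1$ and returned to compartment $n$. The flow from $i+1$ to $i$ is $(1+b_i)Q$ and the flow from $i$ to $i+1$ is $b_iQ$. Here $b_1,\dots,b_{n-2}\geq 0$ represent dispersion, and $b_0=b_{n-1}=0$. With $\alpha_i=V_r/V_i$, the mass balances are
\begin{equation}\label{model}
\left\{\begin{array}{lll}
\dot S_i &=& \alpha_i\mu(S_r)\left[(1+b_i)(S_{i+1}-S_i)+b_{i-1}(S_{i-1}-S_i)\right],\qquad 1\leq i\leq n-1,\\[1mm]
\dot S_n &=& \alpha_n\mu(S_r)(S_r-S_n).
\end{array}\right.
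\end{equation}
A measurable control $S_r(\cdot)$ is {\em admissible} if $0\leq S_r(t)\leq S_n(t)$. Given a threshold $\Sl>0$, we set
\[
\D=\{S\in\R^n \,|\, S_1\geq\dots\geq S_n>0\},\qquad \T=\{S\in\D \,|\, S_1\leq\Sl\}.
\]
For $n=2$ this is the model of \cite[Section 3]{GRRH}. The following assumption is in force throughout.\\

\noindent{\bf Assumption A1.}\\
a. $\mu$ is positive and $C^2$ on $(0,\infty)$, $\mu(0)=0$, and both $\mu(s)$ and $s\mu'(s)$ tend to $0$ as $s\to0$.\\
b. $(1/\mu)''>0$ on $(0,\infty)$, and $\mu'(\Sl)\geq0$.\\

The increasing concave $C^2$ growth functions of \cite{GRRH} satisfy A1, because $(1/\mu)''=(2\mu'^2-\mu\mu'')/\mu^3$ and $0\leq s\mu'(s)\leq\mu(s)$. So do the sigmoidal laws $\mu_0s^p/(K_s+s^p)$ with $p>1$, and the Haldane law $\mu_0s/(K_s+s+s^2/K_i)$ when $\Sl\leq\sqrt{K_sK_i}$.\\

\noindent{\bf Problem:} Given $S^0\in\D\setminus\T$, find an admissible control that drives (\ref{model}) to $\T$ in minimal time.\\

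For every $n$, all volumes and all $b_i$ as above, we prove the following.
\begin{itemize}
\item[-] The optimal flow rate is successively constant, decreasing, increasing and constant, where the first phases may be absent (Proposition \ref{prop-structure}). When it is not constant, the volume pumped in the last two phases is bounded by a number that depends only on the $V_i$ and $b_i$. This bound and the number of phases are sharp (Proposition \ref{prop-sharp}).
\item[-] The necessary conditions have exactly one solution (Proposition \ref{prop-unique}). The optimal control is thus unique, and it is given by a continuous feedback (Proposition \ref{prop-feedback}).
\item[-] The set $\I$ is described by an explicit inequality (Proposition \ref{prop-I}). For $n=2$ it differs from the set given in \cite{GRRH}, whose adjoint equation omits the dependence of the control constraint on the state (Remark \ref{rem-correction}).
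\end{itemize}

The properties of the transport that we use are classical facts on birth and death processes and total positivity \cite{KM,Karlin,Keilson}. The idea of deriving uniqueness from a cooperative system is taken from \cite{GRRH}, although our system is a different one. The constant phases arise in the same way as the ``ironed'' intervals in problems with a monotonicity constraint \cite{MR}.

Section 2 studies the transport. Section 3 shows that the best constant control is unique when $\mu$ is increasing and concave. Section 4 contains the optimal synthesis, which is discussed in Section 5.

\section{The transport in the resource}

When $S_r=0$ the state does not move, so such instants can be deleted. We then use as independent variable the pumped volume, measured in reactor volumes:
\[
\tau=\int_0^t\mu(S_r(t'))\,dt'.
\]
Its final value is denoted by $\Theta$, and derivatives with respect to $\tau$ by a prime. Put
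\[
N=n-1,\quad z=(S_1,\dots,S_N)^{\top},\quad x=S_n,\quad x_0=S_n^0,\quad u=S_r,\quad a=1/\alpha_n,\quad L=1/\mu .
\]
The dynamics become linear, and the treatment time $T$ becomes an integral cost:
\begin{equation}\label{linear}
z'=Az+\alpha_Nx\,\e_N,\qquad ax'=u-x,\qquad 0<u\leq x,\qquad T=\int_0^\Theta L(u)\,d\tau .
\end{equation}
Here $\e_i$ are the basis vectors of $\R^N$. The matrix $A$ generates a Markov chain on $\{1,\dots,N\}$ that is killed at rate $\alpha_N$ in state $N$. This state is accessible from all the others, so $e^{sA}\to0$ as $s\to\infty$. In particular, any constant control $u<\min(x_0,\Sl)$ reaches $\T$. Also $x_0e^{-\tau/a}\leq x(\tau)\leq x_0$ for every admissible control.

The differences $d_i=S_i-S_{i+1}$, $1\leq i\leq N$, satisfy
\[
d'=Jd-x'\e_N,\qquad S_1'=-\gamma d_1,\qquad \gamma=\alpha_1(1+b_1),
\]
where $J$ is similar to $A$ and tridiagonal, with
\[
J_{i,i-1}=\alpha_ib_{i-1}\geq0,\qquad J_{ii}=-\alpha_i(1+b_i)-\alpha_{i+1}b_i,\qquad J_{i,i+1}=\alpha_{i+1}(1+b_{i+1})>0 .
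\]
As $x'\leq0$, the vector $d$ stays nonnegative. Hence $\D$ is invariant and $S_1$ is nonincreasing. Moreover $d_1'\geq J_{11}d_1$, which gives
\begin{equation}\label{transversal}
S_1^0-S_1(\tau)=\gamma\int_0^\tau d_1\leq\gamma\tau e^{|J_{11}|\tau}d_1(\tau).
\end{equation}
So $d_1>0$ whenever $S_1=\Sl$. It follows that $S_1$ takes the value $\Sl$ at most once, and that $x<\Sl$ at that moment.

For $s\geq0$ and $S\in\D$, define
\[
k_i(s)=\gamma\,(e^{sJ})_{1i},\qquad k=k_N,\qquad \rho(s;S)=\sum_{i=1}^Nk_i(s)(S_i-S_{i+1}).
\]
The $k_i$ are analytic, and positive on $(0,\infty)$. If one starts from $S$ and keeps $x$ constant, then $\rho(s;S)=-S_1'(s)$. Computing this derivative from (\ref{linear}) gives
\begin{equation}\label{rhoA}
\rho(s;S)=-\e_1^\top e^{sA}(Az+\alpha_Nx\,\e_N),\qquad k(s)=\alpha_N(e^{sA})_{1N},
\end{equation}
the second identity being the case $d=\e_N$ of the first. We write $\rho(s)=\rho(s;S^0)$ and $Y(s)=S_1^0-\int_0^s\rho$. Then $Y(s)\to x_0$ as $s\to\infty$, and either $\rho\equiv0$ or $\rho>0$ on $(0,\infty)$. For any admissible control, variation of constants yields
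\begin{equation}\label{output}
S_1(\tau)=Y(\tau)-\int_0^\tau k(\tau-r)\,(x_0-x(r))\,dr .
\end{equation}
Finally, let
\[
K(s)=\int_0^sk,\qquad g(s)=\frac{K(s)}{a+s},\qquad\mbox{so that}\qquad g'(s)=\frac{k(s)-g(s)}{a+s}.
\]

\begin{lemma}\label{lem-kernel}
The following properties hold on $(0,\infty)$.
\begin{itemize}
\item[i.] $k$ is a log-concave probability density. There is $\hat s\geq0$ such that $k'>0$ on $(0,\hat s)$ and $k'<0$ on $(\hat s,\infty)$.
\item[ii.] $\rho/k$ is nonincreasing.
\item[iii.] $g/k$ is strictly increasing from $0$ to $+\infty$. Hence there is a unique $s^\star>0$ such that
\begin{equation}\label{sstar}
K(s^\star)=(a+s^\star)\,k(s^\star).
\end{equation}
One has $g<k$ and $g'>0$ on $(0,s^\star)$, and $g'<0$ on $(s^\star,\infty)$.
\end{itemize}
\end{lemma}

{\em Proof.}
i. The characteristic polynomial of $J$ depends only on the diagonal and on the products $J_{i,i+1}J_{i+1,i}\geq0$. It is therefore that of a symmetric matrix, and the eigenvalues $-\nu_1,\dots,-\nu_N$ of $J$ are real. They are negative because $e^{sJ}\to0$. By Cramer's rule, the Laplace transform of $k$ is a constant divided by $\det(\zeta I-J)$. The limit $Y\to x_0$ for $d=\e_N$ gives $\int_0^\infty k=1$, so this transform is $\prod_j\nu_j/(\zeta+\nu_j)$. Thus $k$ is a convolution of exponential densities. It is log-concave, since convolution preserves log-concavity \cite{Karlin}. The function $k'/k$ is then nonincreasing, analytic and eventually negative, which gives $\hat s$.

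Extend $k$ by $0$ to negative arguments. By log-concavity, $k(s-r)/k(s)$ is nondecreasing in $s>0$ for each $r\geq0$. Hence
\begin{equation}\label{ratio}
(k*P)/k\ \mbox{ is nondecreasing for every probability measure $P$ on $[0,\infty)$.}
\end{equation}

ii. For small $\varepsilon>0$, the entries and the $2\times2$ minors of $I+\varepsilon J$ are nonnegative. Indeed, the anti-diagonal product in such a minor vanishes unless the minor is principal, and principal minors are close to $1$. By the Cauchy--Binet formula, the $2\times2$ minors of $E=e^{sJ}=\lim_{j}(I+sJ/j)^j$ are nonnegative too. For $r\geq0$ we get
\[
k_i(s)k_N(s+r)-k_N(s)k_i(s+r)=\gamma^2\sum_{l}(e^{rJ})_{1l}\,(E_{1i}E_{lN}-E_{1N}E_{li})\geq0 .
\]
So each $k_i/k$ is nonincreasing, and $\rho$ is a nonnegative combination of the $k_i$.

iii. For $\theta\in(0,1)$, the density $\theta k(\theta s)$ has Laplace transform
\[
\prod_j\frac{\theta\nu_j}{\zeta+\theta\nu_j}=\prod_j\frac{\nu_j}{\zeta+\nu_j}\ \prod_j\left(\theta+(1-\theta)\frac{\theta\nu_j}{\zeta+\theta\nu_j}\right).
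\]
This is the classical self-decomposability of exponential laws. The last product is the transform of a probability measure on $[0,\infty)$, so $k(\theta s)/k(s)$ is nondecreasing by (\ref{ratio}). Consequently
\[
\frac{g(s)}{k(s)}=\frac{s}{a+s}\int_0^1\frac{k(\theta s)}{k(s)}\,d\theta
\]
is strictly increasing and tends to $0$ at $0$. It tends to $+\infty$ at infinity because $k$ decays exponentially.\qed\\

All rates in (\ref{linear}) are proportional to $V_r$. The volume $V_rs^\star$ therefore depends only on the $V_i$ and $b_i$.

\section{The case of constant flow rates}

For $n=2$ and a uniform initial condition, uniqueness of the best constant control is obtained in \cite{GRRH} only within a range where an auxiliary function is convex. Lemma \ref{lem-kernel} removes these restrictions.

\begin{proposition}\label{prop-constant}
Under Assumption A1, if $\mu$ is increasing and concave, then from any $S^0\in\D\setminus\T$ there is exactly one best constant admissible control.
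\end{proposition}

{\em Proof.}
Let $h$ be the convolution of $k$ with the density $a^{-1}e^{-s/a}$, and put $F(s)=\int_0^sh$ and $Z=Y-\Sl$. For a constant $u\in(0,x_0]$, formula (\ref{output}) reads $S_1=Y-(x_0-u)F$. So the target is reached at $\Theta$ exactly when
\[
u=\omega(\Theta):=x_0-Z(\Theta)/F(\Theta).
\]
The function $Z$ is nonincreasing, $\omega$ increases as long as $Z\geq0$, and $\omega(0^+)=-\infty$. Hence $\Omega=\{\Theta>0\,|\,0<\omega(\Theta)\leq x_0\}$ is a nonempty interval, with $Z>0$ in its interior. We have to maximize $1/T=\mu(\omega(\Theta))/\Theta$ on $\Omega$. This ratio tends to $0$ at each end of $\Omega$ that does not belong to $\Omega$, so it has a maximum $R>0$.

Since $h$ is log-concave, $(h'/h)F\leq\int_0^sh'\leq h$. By (\ref{ratio}) and Lemma \ref{lem-kernel}.ii, $\rho/h$ is nonincreasing, so $\rho'F\leq\rho(h'/h)F\leq\rho h$. In the interior of $\Omega$ we obtain
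\[
-F^3\omega''=-\rho'F^2+2\rho hF+Z(2h^2-h'F)\geq\rho hF+Zh^2>0 .
\]
Thus $\mu(\omega(\Theta))-R\Theta$ is strictly concave. Being nonpositive, it vanishes at only one point.\qed

\section{Consideration of time-varying flow rates}

Let $\chi=-L'=\mu'/\mu^2$. By Assumption A1, $\chi'<0$, $\chi(0^+)=+\infty$, and $\chi>0$ on $(0,\Sl)$. For $x>0$ and $\pi\in\R$, define
\[
M(x,\pi)=\min_{0<v\leq x}\left[L(v)-\pi(x-v)\right].
\]
The minimum is attained at the single point $U(x,\pi)$ given by
\begin{equation}\label{U}
\chi(U(x,\pi))=\max(\pi,\chi(x)).
\end{equation}
The map $U$ is locally Lipschitz, nondecreasing in $x$ and nonincreasing in $\pi$. The function $M(x,\cdot)$ equals $L(x)$ for $\pi\leq\chi(x)$ and is strictly decreasing for $\pi\geq\chi(x)$.

We call {\em extremal} from $S^0$ a quadruple $(\Theta,\lambda,x,\pi)$, where $\Theta>0$, $\lambda>0$, and $(x,\pi)$ solves on $[0,\Theta]$ the system
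\begin{equation}\label{ext}
\left\{\begin{array}{lll}
ax'&=&u-x,\\
a\pi'&=&\chi(u)-\lambda k(\Theta-\tau),
\end{array}\right.\qquad u=U(x,\pi),
\end{equation}
with the conditions
\begin{equation}\label{bc}
x(0)=x_0,\qquad \pi(\Theta)=0,\qquad S_1(\Theta)=\Sl,\qquad M(x_0,\pi(0))=\lambda\rho(\Theta).
\end{equation}
Here $S_1$ is given by (\ref{output}). System (\ref{ext}) is planar for every $n$. The control $u$ of an extremal is continuous and admissible. We write $c=x(\Theta)$. By (\ref{transversal}), $c<\Sl$, and so $\chi(c)>0$.

\begin{lemma}\label{lem-pmp}
Under Assumption A1, an optimal control exists from any $S^0\in\D\setminus\T$. Every optimal control coincides almost everywhere with the control of an extremal, which in addition satisfies
\begin{equation}\label{Hfinal}
L(c)=\lambda\gamma\,d_1(\Theta).
\end{equation}
\end{lemma}

{\em Proof.}
Take a minimizing sequence $(\Theta_j,u_j)$ for (\ref{linear}), with costs $T_j$. Since $\Theta_j\leq T_j\max_{[0,x_0]}\mu$, we may assume $\Theta_j\to\Theta$. Extend $u_j$ to a common interval by the constant $x_j(\Theta_j)$, and extract a weak-$*$ limit $u$ in $L^\infty$. The states converge uniformly, so $0\leq u\leq x$ and $S_1(\Theta)\leq\Sl$. With $L(0)=+\infty$, the function $L$ is nonnegative, convex and lower semicontinuous. Hence $\int_0^{\Theta'}L(u)\leq\lim T_j$ for every $\Theta'<\Theta$. So $u>0$ almost everywhere, and $u$ is optimal.

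Now consider an optimal control in the original time, with final time $T$. As in \cite{RRR}, we make the control set independent of the state by writing $u=wx$ with $w\in[0,1]$. By A1.a, the vector field and its derivative in the state are continuous on $\{x>0\}\times[0,1]$. For an adjoint vector $(p,a\pi)\in\R^N\times\R$, put
\[
H=\mu(wx)\,B,\qquad B=-p^\top(Az+\alpha_Nx\,\e_N)+\pi x(1-w).
\]
The Maximum Principle \cite{Cesari} provides $\lambda\geq0$ and a nonzero solution of
\[
\dot p=\partial_zH,\qquad a\dot\pi=\partial_xH,\qquad p(T)=\lambda\e_1,\qquad \pi(T)=0,
\]
such that $w(t)$ maximizes $H$ almost everywhere and $\max_wH$ is constant on $[0,T]$. The adjoint system is linear, so $\lambda>0$. At time $T$ one has $B=\lambda\gamma d_1>0$ by (\ref{transversal}). The constant is thus positive, and we normalize it to $1$.

It follows that $u>0$ and $B=L(u)$ almost everywhere. In the variable $\tau$ one has $p'=-A^\top p$, so $p^\top=\lambda\e_1^\top e^{(\Theta-\tau)A}$. By (\ref{rhoA}), the maximum condition says that
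\[
\lambda\rho(\Theta-\tau;S(\tau))+\pi(x-v)\leq L(v)\qquad\mbox{for all }v\in(0,x],
\]
with equality at $v=u$. Thus $u=U(x,\pi)$ almost everywhere, and $M(x,\pi)=\lambda\rho(\Theta-\tau;S(\tau))$ for all $\tau$ by continuity. At $\tau=0$ this is the last condition in (\ref{bc}). At $\tau=\Theta$ it is (\ref{Hfinal}), because $\chi(c)>0$. Finally, dividing $a\dot\pi=\partial_xH$ by $\mu(u)$ gives
\[
a\pi'=w\chi(u)+(1-w)\pi-\lambda k(\Theta-\tau).
\]
If $w<1$ then $\pi=\chi(u)$ by (\ref{U}). So this is the second equation of (\ref{ext}) in all cases.\qed\\

For $0<\sigma<s^\star$ and $s\geq\sigma$, we define
\[
\kappa_\sigma(s)=g(\sigma)e^{-(s-\sigma)/a}+\frac1a\int_\sigma^se^{-(s-r)/a}k(r)\,dr>0 .
\]
This is the solution of $a\kappa'=k-\kappa$ with $\kappa(\sigma)=g(\sigma)$.

\begin{proposition}\label{prop-structure}
Under Assumption A1, consider any extremal from $S^0\in\D\setminus\T$. One has $\mu'(u)>0$ on $[0,\Theta]$. There are $0\leq\tau_1\leq\tau_2\leq\tau_3<\Theta$ such that the flow rate $Q=V_r\mu(u)$ is
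\begin{enumerate}
\item constant on $[0,\tau_1)$, with $u=x=x_0$;
\item strictly decreasing on $(\tau_1,\tau_2)$, with $u<x$;
\item strictly increasing on $(\tau_2,\tau_3)$, with $u<x$;
\item constant on $[\tau_3,\Theta]$, with $u=x=c<\Sl$.
\end{enumerate}
If a phase is present, so are all the later ones. If $u$ is not constant, then $\Theta-\tau_2<s^\star$ and, with $\sigma=\Theta-\tau_3$,
\begin{equation}\label{explicit}
\chi(c)=\lambda g(\sigma),\qquad \chi(u(\tau))=\pi(\tau)=\lambda\kappa_\sigma(\Theta-\tau)\quad\mbox{on }[\tau_1,\tau_3].
\end{equation}
Moreover, $\pi'>0$ on $[0,\tau_2)$.
\end{proposition}

{\em Proof.}
We integrate (\ref{ext}) backward, and write $s=\Theta-\tau$ and $m=\chi(x)-\pi$. The function $m$ is $C^1$. By (\ref{U}), $u=x$ exactly when $m\geq0$. At a zero of $m$ one has $x'=0$, hence $m'=-\pi'$.

{\em The last phase.} Consider the pair
\begin{equation}\label{frozen}
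x\equiv c,\quad a\pi=\lambda K(s)-s\chi(c),\qquad\mbox{for which}\quad am=(a+s)\left(\chi(c)-\lambda g(s)\right).
\end{equation}
Starting from $s=0$, it solves (\ref{ext}) as long as $\lambda g(s)\leq\chi(c)$. By uniqueness for the Cauchy problem, it coincides with the extremal on that interval. If $\lambda g\leq\chi(c)$ on $[0,\Theta]$, the control is constant and the statement holds with $\tau_1=\tau_2=\tau_3=0$.

Otherwise, since $g(0)=0$, Lemma \ref{lem-kernel}.iii gives a unique $\sigma\in(0,\min(\Theta,s^\star))$ with $\lambda g(\sigma)=\chi(c)$. Put $\tau_3=\Theta-\sigma$. Then (\ref{frozen}) holds on $[\tau_3,\Theta]$, and
\[
m(\tau_3)=0,\qquad am'(\tau_3)=\lambda(k(\sigma)-g(\sigma))>0 .
\]
Let $(\tau_1,\tau_3)$ be the largest open interval ending at $\tau_3$ on which $m<0$. There $\chi(u)=\pi$ and $a\pi'=\pi-\lambda k(s)$, which proves (\ref{explicit}).

{\em The two middle phases.} Let $\psi(s)=e^{s/a}(k(s)-\kappa_\sigma(s))$. Then $\psi(\sigma)>0$ and $\psi'=e^{s/a}k'$. On $(\sigma,s^\star)$ one has
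\[
\frac{d}{ds}\left[e^{s/a}(\kappa_\sigma-g)\right]=e^{s/a}(k-g)\left(\frac1a-\frac1{a+s}\right)>0 .
\]
So $\kappa_\sigma(s^\star)>g(s^\star)=k(s^\star)$, that is, $\psi(s^\star)<0$. By Lemma \ref{lem-kernel}.i, $\psi$ has a single zero $s_0$ in $[\sigma,\infty)$, and $\max(\sigma,\hat s)<s_0<s^\star$. Thus $\kappa_\sigma'>0$ on $[\sigma,s_0)$ and $\kappa_\sigma'<0$ on $(s_0,\infty)$.

Put $\tau_2=\max(\tau_1,\Theta-s_0)$. Then $\tau_2<\tau_3$ and $\Theta-\tau_2<s^\star$. We have $\pi'>0$ on $[\tau_1,\tau_2)$ and $\pi'<0$ on $(\tau_2,\tau_3]$. As $\chi$ is decreasing, $u$ strictly decreases on the first interval and strictly increases on the second.

{\em The first phase.} Suppose $\tau_1>0$, and put $s_1=\Theta-\tau_1$ and $x_1=x(\tau_1)$. Then $m(\tau_1)=0$ and $m'(\tau_1)\leq0$. So $\pi'(\tau_1)\geq0$, which forces $s_1\geq s_0>\hat s$. For $s>s_1$ we get
\[
\lambda k(s)<\lambda k(s_1)\leq\lambda\kappa_\sigma(s_1)=\chi(x_1).
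\]
Continue the solution backward from $\tau_1$ by $x\equiv x_1$ and $a\pi'=\chi(x_1)-\lambda k(s)$. Then $\pi'>0$, and so $m>0$, on $[0,\tau_1)$. This continuation therefore solves (\ref{ext}), and it coincides with the extremal. In particular $x_1=x_0$. As $u(\tau_1)=x_0>c=u(\tau_3)$, the second phase is present.

In every phase $\chi(u)>0$, that is, $\mu'(u)>0$. Hence $Q$ and $u$ vary in the same direction.\qed\\

For classical kinetics, (\ref{explicit}) gives the control on $[\tau_1,\tau_3]$ as follows.
\begin{center}
\begin{tabular}{c|c}
linear or Monod & Haldane\\[1mm]
\hline &\\[-2mm]
$\ds u(\tau)=c\,\sqrt{\frac{g(\sigma)}{\kappa_\sigma(\Theta-\tau)}}$ &
$\ds u(\tau)=\sqrt{\frac{K_s}{1/K_i+\mu_0\lambda\kappa_\sigma(\Theta-\tau)}}$
\end{tabular}
\end{center}
Since $\mu'(u)>0$, an extremal never uses the unstable steady states that the chemostat has under the Haldane law.

For fixed $\Theta$, problem (\ref{linear}) is convex. The difficulty in the next result is to compare extremals with different values of $\Theta$.

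\begin{proposition}\label{prop-unique}
Under Assumption A1, there is exactly one extremal from any $S^0\in\D\setminus\T$. Consequently, the optimal control is unique up to null sets, and conditions (\ref{ext})--(\ref{bc}) are necessary and sufficient for optimality.
\end{proposition}

{\em Proof.}
Existence follows from Lemma \ref{lem-pmp}. Let $(\Theta,\lambda,x,\pi)$ and $(\tilde\Theta,\tilde\lambda,\tilde x,\tilde\pi)$ be two extremals with $\Theta\leq\tilde\Theta$, and put
\[
f(\tau)=\lambda k(\Theta-\tau),\qquad \tilde f(\tau)=\tilde\lambda k(\tilde\Theta-\tau).
\]
By the monotonicity of $U$ and $\chi$, system (\ref{ext}) is cooperative in the variables $(x,-\pi)$. Its right-hand side in these variables is locally Lipschitz, and nondecreasing in the forcing term $f$. Kamke's comparison theorem \cite[Appendix B]{SW95} therefore gives the following rule, as well as the rule with the two extremals exchanged.
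\begin{quote}
(C) If $\tilde f\geq f$ on an interval, and if $\tilde x\geq x$ and $\tilde\pi\leq\pi$ at its left end, then $\tilde x\geq x$ and $\tilde\pi\leq\pi$ on the whole interval.
\end{quote}
By log-concavity of $k$, the ratio $\tilde f/f$ is nondecreasing on $[0,\Theta)$. So there is $\bar\tau\in[0,\Theta]$ such that $\tilde f<f$ on $[0,\bar\tau)$ and $\tilde f\geq f$ on $[\bar\tau,\Theta)$.

{\em Step 1: $\tilde x\leq x$ on $[0,\bar\tau]$.} We may assume $\bar\tau>0$, so that $\tilde\lambda k(\tilde\Theta)<\lambda k(\Theta)$. If $\rho\not\equiv0$, Lemma \ref{lem-kernel}.ii gives $\tilde\lambda\rho(\tilde\Theta)<\lambda\rho(\Theta)$, and the last condition in (\ref{bc}) gives $\tilde\pi(0)>\pi(0)$. If $\rho\equiv0$, then $\tilde\pi(0)$ and $\pi(0)$ both equal the only zero of $M(x_0,\cdot)$. In both cases the claim follows from (C), with the extremals exchanged.

{\em Step 2: $\tilde x\leq x$ on $[\bar\tau,\Theta]$.} Suppose that $\tilde x>x$ at some point. Apply the mean value theorem between this point and the last preceding zero of $\tilde x-x$ in $[\bar\tau,\Theta]$. This gives $\tau_0\in(\bar\tau,\Theta)$ with
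\[
\tilde x(\tau_0)>x(\tau_0),\qquad x'(\tau_0)<\tilde x'(\tau_0)\leq0 .
\]
Let $\tau_3$, $\sigma$ and $c$ refer to the first extremal. At $\tau_0$ we have $u<x$, so $\tau_0<\tau_3$. We also have $\tilde u=\tilde x+a\tilde x'>u$ there, and therefore
\[
\tilde\pi(\tau_0)\leq\chi(\tilde u(\tau_0))<\chi(u(\tau_0))=\pi(\tau_0).
\]
By (C), $\tilde x\geq x$ and $\tilde\pi\leq\pi$ on $[\tau_0,\tau_3]$, and so $\tilde u\geq u$. On this interval
\[
a(\pi-\tilde\pi)'=\chi(u)-\chi(\tilde u)+\tilde f-f\geq0 .
\]
With $\ell=\tilde\Theta-\tau_3\geq\sigma$, we obtain at $\tau_3$
\begin{equation}\label{three}
\tilde\pi(\tau_3)<\chi(c),\qquad \chi(\tilde u(\tau_3))\leq\chi(c),\qquad \tilde\lambda k(\ell)\geq\lambda k(\sigma).
\end{equation}
Since $\lambda k(\sigma)>\lambda g(\sigma)=\chi(c)$, the last two inequalities give $\tilde\pi'(\tau_3)<0$. By Proposition \ref{prop-structure}, the second extremal is then in its third or fourth phase at $\tau_3$. So $\tilde u$ is nondecreasing on $[\tau_3,\tilde\Theta]$, and $\chi(\tilde u)\leq\chi(c)$ there. Integrating the equation for $\tilde\pi$ gives
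\[
\tilde\lambda K(\ell)=a\tilde\pi(\tau_3)+\int_{\tau_3}^{\tilde\Theta}\chi(\tilde u)\,d\tau<(a+\ell)\chi(c),
\]
that is, $\tilde\lambda g(\ell)<\lambda g(\sigma)$. Together with the last inequality in (\ref{three}), this yields $g(\ell)/k(\ell)<g(\sigma)/k(\sigma)$. As $\ell\geq\sigma$, this contradicts Lemma \ref{lem-kernel}.iii.

{\em Step 3: conclusion.} By (\ref{output}) and the first two steps,
\[
\Sl=\tilde S_1(\tilde\Theta)\leq\tilde S_1(\Theta)\leq S_1(\Theta)=\Sl .
\]
The function $\tilde S_1$ takes the value $\Sl$ only once, so $\tilde\Theta=\Theta$. As $k>0$, formula (\ref{output}) then forces $\tilde x=x$, and so $\tilde u=u$. The multiplier is determined by $\lambda g(\sigma)=\chi(c)$ if $u$ is not constant, and by $\lambda\rho(\Theta)=L(x_0)$ if it is. Hence $\tilde\lambda=\lambda$ and $\tilde\pi=\pi$.\qed\\

Let $T_{opt}(S^0)$ denote the minimal time, and let $S_r^{opt}(S^0)=U(x_0,\pi(0))$ be the initial control of the extremal from $S^0$.

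\begin{proposition}\label{prop-feedback}
Under Assumption A1, the numbers $\Theta$, $\lambda$, $c$, $\pi(0)$ and $S_r^{opt}(S^0)$ depend continuously on $S^0\in\D\setminus\T$. With the feedback $S_r=S_r^{opt}(S)$, system (\ref{model}) has exactly one solution from $S^0$ up to the target, and it is the optimal trajectory.
\end{proposition}

{\em Proof.}
Let $S^0$ range over a compact subset of $\D\setminus\T$. A fixed small constant control reaches $\T$ in bounded time, so $\Theta$ is bounded. It is also bounded away from $0$, because $S_1^0-\Sl\leq\gamma\Theta S_1^0$. The function $x$ stays in a compact subset of $(0,\infty)$. So does $d_1(\Theta)$ by (\ref{transversal}), and then so does $\lambda$ by (\ref{Hfinal}). From (\ref{U}) and (\ref{ext}), $a|\pi'|\leq|\pi|+C$ for a uniform constant $C$. Hence $\pi$, $\pi'$ and $x'$ are uniformly bounded, and $u$ is bounded away from $0$.

By the Arzel\`a--Ascoli theorem, the extremals from a convergent sequence of initial conditions have a convergent subsequence. Any such limit satisfies (\ref{ext})--(\ref{bc}), so continuity follows from Proposition \ref{prop-unique}.

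Next, $T_{opt}$ is locally Lipschitz on $\D\setminus\T$. Let $u$ be optimal from $S$, and let $\tilde S$ be at a small distance $\varepsilon$ from $S$. The control $(\tilde S_n/S_n)u$, extended beyond $\Theta$ by its final value, is admissible from $\tilde S$. It changes the cost on $[0,\Theta]$ and the state at $\Theta$ by $O(\varepsilon)$. Since $d_1(\Theta)$ is bounded away from $0$ and $d_1'\geq J_{11}d_1$, it reaches $\T$ no later than $\Theta+O(\varepsilon)$. Thus $T_{opt}(\tilde S)\leq T_{opt}(S)+O(\varepsilon)$, locally uniformly.

Every final piece of the optimal trajectory is optimal, so by uniqueness this trajectory solves the closed-loop system. Conversely, let $S(\cdot)$ be any closed-loop solution, and let $t$ be a time before it reaches $\T$. The optimal trajectory from $S(t)$ has initial velocity $\dot S(t)$, and $T_{opt}$ decreases at unit rate along it. By the Lipschitz property, the right derivative of $T_{opt}(S(t))$ equals $-1$. So $S(\cdot)$ reaches $\T$ by time $T_{opt}(S^0)$, and it is the optimal trajectory.\qed

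\begin{remark}
If the initial concentration is uniform, then $\rho\equiv0$ and $M(x_0,\pi(0))=0$. This means that $u(0)$ maximizes $\mu(v)(x_0-v)$ over $(0,x_0]$, as observed for $n=2$ in \cite[Remark 2]{GRRH}. The first phase is then absent. The second is present whenever $\Sl\leq u(0)$, since $c<\Sl$.
\end{remark}

For $S^0\in\D\setminus\T$ with $S_n^0<\Sl$, we define $\Theta_0$ as the unique solution of $Y(\Theta_0)=\Sl$.

\begin{proposition}\label{prop-I}
Under Assumption A1, the set of initial conditions from which the optimal control is constant is
\[
\I=\left\{S^0\in\D\setminus\T \ \big|\ S_n^0<\Sl\ \mbox{ and }\ \mu(S_n^0)\,g(\min(\Theta_0,s^\star))\leq\mu'(S_n^0)\,\rho(\Theta_0)\right\}.
\]
On this set the optimal flow rate is $V_r\mu(S_n^0)$. An optimal trajectory lies in $\I$ exactly for $\tau\in[\tau_3,\Theta)$.
\end{proposition}

{\em Proof.}
By Proposition \ref{prop-structure}, a constant optimal control satisfies $u=x=x_0<\Sl$. Conditions (\ref{bc}) then amount to $\Theta=\Theta_0$ and $\lambda=L(x_0)/\rho(\Theta_0)$, with $\pi$ given by (\ref{frozen}) for $c=x_0$. These data solve (\ref{ext}) if and only if $\lambda g\leq\chi(x_0)$ on $[0,\Theta_0]$. By Lemma \ref{lem-kernel}.iii, this is the stated inequality. When it holds, the extremal is optimal by Proposition \ref{prop-unique}. The last assertion follows because the remaining part of the optimal control is constant exactly when $\tau\geq\tau_3$.\qed\\

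For $n=2$ one has $k(s)=\alpha_1e^{-\alpha_1s}$ and $\rho(\Theta_0)=\alpha_1(\Sl-S_2^0)$. Equation (\ref{sstar}) gives $V_rs^\star=V_1\ln\beta^\star$, where $\beta^\star>1$ solves
\[
\beta^\star-\ln\beta^\star=1+V_2/V_1 .
\]
So $\I$ consists of the states with $0<S_2^0<\Sl<S_1^0$ such that
\begin{equation}\label{I2}
\mu(S_2^0)\,\frac{1-1/r}{V_2/V_1+\ln r}\leq\mu'(S_2^0)(\Sl-S_2^0),\qquad r=\min\left(\beta^\star,\ \frac{S_1^0-S_2^0}{\Sl-S_2^0}\right).
\end{equation}

\begin{remark}\label{rem-correction}
The set (\ref{I2}) is not the one of \cite[Proposition 6]{GRRH}. There the Hamiltonian is maximized over $S_r\in[0,S_2]$, but the adjoint equation does not account for the dependence of this interval on $S_2$. In our notation, it has $\pi$ in place of $\chi(u)$ in (\ref{ext}). The two agree when $u<x$, but not on the constant phases.

For instance, take $V_1=V_2$, $\mu(s)=s$, $\Sl=1$ and $S^0=((3+e)/4,\,3/4)$. Then $r=e<\beta^\star$, and (\ref{I2}) reads $\frac38(1-1/e)\leq\frac14$, which holds because $e<3$. So the constant control is optimal. In the notation of \cite{GRRH}, however, $\bar S_2=e/(1+e)<S_2^0$ and $\mu(S_2^0)f_0(S_1^0,S_2^0)=3/e>\mu'(S_2^0)$, so that the formula given there excludes this state. The conclusions of Propositions 4 and 5 of \cite{GRRH} do hold, by Propositions \ref{prop-structure} and \ref{prop-unique} above.
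\end{remark}

\begin{proposition}\label{prop-sharp}
Under Assumption A1, for any $n\geq2$ and any $V_i$ and $b_i$ as in (\ref{model}), there are initial conditions in $\D\setminus\T$ whose optimal control has all four phases, with $\Theta-\tau_3$ arbitrarily close to $s^\star$.
\end{proposition}

{\em Proof.}
Fix $\Theta_0>s^\star$. For $\xi\in(0,\Sl)$, consider the initial condition
\[
S^\xi=(\xi+\delta,\dots,\xi+\delta,\xi)\in\D\setminus\T,\qquad \delta=\frac{\Sl-\xi}{1-K(\Theta_0)} .
\]
Then $\rho=\delta k$ and $Y(\Theta_0)=\Sl$. By Proposition \ref{prop-I}, $S^\xi\in\I$ exactly when
\[
(\Sl-\xi)\frac{\mu'(\xi)}{\mu(\xi)}\geq\frac{g(s^\star)(1-K(\Theta_0))}{k(\Theta_0)} .
\]
The left side tends to $0$ as $\xi\to\Sl$. It is unbounded above near $0$, since $\ln\mu(\xi)\to-\infty$. So there is a largest $\bar\xi<\Sl$ satisfying the inequality, and it gives equality. For the extremal from $S^{\bar\xi}$, this means $\chi(c)=\lambda g(s^\star)>\lambda g(\Theta_0)$. Hence $\chi(x_0)>\pi(0)$ by (\ref{frozen}).

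By Proposition \ref{prop-feedback}, this strict inequality persists for $\xi$ slightly above $\bar\xi$. The optimal control then starts with $u=x$ on an interval, but it is not constant. So the first phase is present, and with it the three others. As $\xi\downarrow\bar\xi$, one has $g(\sigma)=\chi(c)/\lambda\to g(s^\star)$, and thus $\sigma\to s^\star$.\qed

\section{Discussion}

For model (\ref{model}) under Assumption A1, the results have four practical consequences.
\begin{enumerate}
\item Refining the chain does not complicate the shape of the optimal policy. The flow rate changes its direction of variation at most once, for any number of compartments.
\item The policy is found by integrating the planar system (\ref{ext}) backward from $(c,0)$ and solving three scalar equations for $(\Theta,\lambda,c)$. Any positive solution gives the global optimum.
\item Once the optimal flow rate is rising, the volume that remains to be pumped is less than $V_rs^\star$. This bound can be computed without knowing the kinetics, the threshold or the level of pollution, and it cannot be lowered.
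\item A constant flow rate is optimal exactly on $\I$. Holding $S_n$ constant can also be optimal outside $\I$, as a first phase, so a plateau in the optimal flow rate need not be the final one.
\end{enumerate}

The proofs use that all exchanges are proportional to $Q$, and that the constraint $S_r\leq S_n$ is equivalent to $\dot S_n\leq0$. They do not cover diffusion that persists when the pump stops, backflow into the receiving compartment, or initial profiles outside $\D$.

\end{document}
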